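# Limits of the Unified Approach to Scheduling on Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Marathe, Parthasarathy and Srinivasan derived several guarantees for unrelated machines from one rounding method, including a $(3/2,2)$-approximation for weighted completion time and makespan. We show that their algorithm does not have this guarantee, and we find the optimal form of two of their other guarantees. Let $T$ be the target makespan.

(i) There are instances in which every schedule that loads each machine to at most $T$ plus its longest admissible job costs more than $1.73$ times the value of their convex relaxation. If weights may depend on the machine, this holds for all schedules of makespan at most $2T$.

(ii) With the best choice of rounding directions, their algorithm has completion-time ratio exactly $2$ against the relaxation. With any choice, its ratio against the true optimum exceeds $1.83$.

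(iii) When a fractional schedule is rounded to makespan $(2+\epsilon)T$, for small $\epsilon$, the optimal additive error in $\ell\ge2$ side constraints with coefficients in $[-1,1]$ is $\Theta(\sqrt\ell/\epsilon)$.

(iv) Unless $NP=RP$, their bound of $O((\log m)/\epsilon^2)$ rounds for convergence to fairness on $m$ machines is optimal for polynomial-time schedulers facing an adaptive adversary, for every small fixed $\epsilon$.

## 1 Introduction

In unrelated-machine scheduling, each job $j$ must be placed on one of $m$ machines, and takes time $p_{i,j}$ on machine $i$. A fractional assignment with loads at most $T$ can be rounded so that each machine exceeds $T$ by at most one job [7, 12]. This gives makespan $2T$. What else can be guaranteed at the same time?

Kumar et al. [6] address this question with a randomized linear-algebraic algorithm, SchedRound. Their first application states that it also matches Skutella's factor $3/2$ for weighted completion time [13], and they ask whether either member of the pair $(3/2,2)$ can be lowered. For completion time alone, $3/2$ has since been beaten by Bansal, Srinivasan & Svensson [3]. Later bounds include $1.36+\epsilon$ [9] and $1.3168+\epsilon$ [15], and $1.387$ for machine-dependent weights [5]. These results do not control the makespan. We know of no published correction to the bicriteria claim, and no earlier lower bound above $3/2$ for its relaxation at makespan $2T$. Our results are as follows.

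(i) **The load guarantee raises the integrality gap.** Skutella's relaxation has integrality gap $3/2$ [13, 3]. If each load must stay within one job of $T$, we show that the gap is at least $73/42>1.738$. Roundings that also preserve marginals lose at least $11/6$. With machine-dependent weights, both bounds hold under the sole requirement of makespan at most $2T$. With ordinary weights and that sole requirement, marginal-preserving roundings still lose at least $199/128>1.55$.

(ii) **The exact ratio of SchedRound.** The algorithm leaves open which direction to move in. We give instances where, started from the unique optimum of the relaxation, *every* run costs $2-o(1)$ times the relaxation and more than $1.83$ times an actual schedule of makespan $T$. Thus Lemma 3.1 and Theorem 3.2 of [6] are false. Conversely, directions of minimal support always give the pair $(2,2)$.

(iii) **Side constraints.** Corollary 6.4 of [6] allows $\ell$ linear side constraints at makespan $(2+\epsilon)T$, with additive error $O(\ell/\epsilon)$ for coefficients in $[-1,1]$. It also does not increase one further linear cost. Error $O(\sqrt{\ell\log\ell}/\epsilon)$ can be deduced from Bansal's sub-isotropic rounding [2]. For $\ell\ge2$ and $\epsilon\le1/16$, we show that the answer is $\Theta(\sqrt\ell/\epsilon)$. At makespan $2T$, two constraints already force unbounded error.

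(iv) **Fairness.** When instances arrive one after another on the same machines, SchedRound brings every machine's average normalized load to $1+\epsilon$ within $O((\log m)/\epsilon^2)$ rounds [6]. It ignores the past, so one might hope to converge faster by compensating overloaded machines. For small fixed $\epsilon$ and an adaptive adversary, we show that a polynomial-time scheduler can gain only an absolute constant factor, unless $NP=RP$.

Results (i) and (ii) concern a relaxation and an algorithm. They do not rule out a $(3/2,2)$-approximation by other means.

**The idea in brief.** The factor $3/2$ for independent rounding rests on the fact that jobs are not positively correlated on any machine. A load bound can force positive correlation. When a long job arrives at a nearly full machine, it pushes a weightless job out. That job pushes a third job off another machine, and the third job can only go to the first machine. Two jobs that each appear there rarely must therefore appear together. Chains of forced evictions are familiar from makespan gap instances such as [16]; ours returns to its starting point. We balance the two terms of the relaxation with a machine full of tiny jobs, as in the gap instance of [3].

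Section 2 gives the basic instance. Sections 3 to 6 prove (i) to (iv), and Section 7 lists open questions. One discrepancy lemma is proved in the Appendix.

## 2 The Relaxation, and the Basic Instance

### 2.1 The relaxation and algorithm SchedRound

Processing times are positive, and those we do not specify are infinite. A job is *pinned* if it has just one finite processing time. Rational data can be scaled to integers.

A fractional assignment $x$ is *$T$-feasible* if every load $\sum_jp_{i,j}x_{i,j}$ is at most $T$, and $x_{i,j}=0$ whenever $p_{i,j}>T$. A *schedule* is an integral assignment that uses only finite processing times. It is *within one job of $T$* if each machine $i$ has load at most
$$T+\max\{p_{i,j}:p_{i,j}\le T\}.$$
An *unbiased rounding* of $x$ is a random schedule $X$ with $\mathbf E[X]=x$.

Job $j$ has weight $w_{i,j}\ge0$ on machine $i$. The weights are *ordinary* if they do not depend on $i$, as in [6]. Put $\sigma_{i,j}=w_{i,j}/p_{i,j}$, and define
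$$Q(x)=\sum_{i,j}w_{i,j}p_{i,j}x_{i,j},\qquad G(x)=\frac12\sum_i\int_0^\infty\Big(\sum_{j:\,\sigma_{i,j}>\theta}p_{i,j}x_{i,j}\Big)^2d\theta .$$
Each machine is sequenced optimally by non-increasing $\sigma_{i,j}$. The weighted completion time of a schedule is then $\mathrm{cost}(X)=Q(X)/2+G(X)$. The relaxation (8)–(11) of [6] minimizes
$$z(x)=\max\{Q(x),\ Q(x)/2+G(x)\}$$
over all $T$-feasible $x$.

SchedRound repeatedly chooses a nonzero direction $r$ supported on the fractional coordinates. It moves along $r$ or $-r$ until another coordinate becomes integral, with probabilities that make the expected move zero. A job is *floating* if it is fractionally assigned.

- In **Phase 1**, $r$ is any nonzero solution of the following homogeneous system. Each floating job has an equation preserving its total assignment. Each machine with at least two fractional coordinates has an equation preserving its load. The phase lasts while there are more fractional coordinates than equations.
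- In **Phase 2**, every machine has at most two fractional coordinates [6, Lemma 2.1], and $r$ alternates along a cycle or a maximal path.

Given a $T$-feasible $x$, the output is an unbiased rounding that is always within one job of $T$ [6, Lemmas 2.2 and 2.3].

### 2.2 The basic instance

Let $T=1$. The parameters are positive integers $n,k,\kappa$ and numbers $b,f\in(0,1)$, $s\in(0,1]$, $W>0$ and $\omega\in\{0,b\}$. For each $i\le n$ there is a machine $U_i$ and a group $V_i$ of $k$ machines. The jobs that can move are these:

| Job | Time on $U_i$ | Time on each machine of $V_i$ | Weight |
|---|---|---|---|
| $A$ (a single job) | $1$, for every $i$ | $\infty$ | $1$ |
| $B_i$ | $b$ | $s$ | $b$ on $U_i$, and $\omega$ on $V_i$ |
| $D_i$ | $1$ | $s$ | $0$ |
| $k-1$ fillers for $V_i$ | $\infty$ | $s$ | $0$ |

Each $U_i$ has a pinned weightless job of length $f$. Each machine of $V_i$ has pinned weightless jobs, each of length at most $s$, with total length $1-s+sf/k$. One more machine $R$ has $\kappa$ pinned jobs, each of length $1/\kappa$ and weight $2W/\kappa$. The weights are ordinary when $\omega=b$.

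Call a schedule *light* if each $U_i$ has load at most $2$ and each machine of each $V_i$ has load at most $1+s$. Every schedule within one job of $T$ is light. If $s=1$, so is every schedule of makespan at most $2T$.

**Lemma 2.1** *If a light schedule puts $A$ on $U_i$, then it puts $B_i$ on $U_i$.*

**Proof:** Placing $D_i$ with $A$ would give load at least $2+f$. So $D_i$ is in $V_i$, as are the $k-1$ fillers. A machine of $V_i$ with two unpinned jobs has load at least $1+s+sf/k$. Hence these $k$ jobs occupy all $k$ machines, and there is no room for $B_i$. □

Put
$$\gamma=\frac{1/n+(1+b)f}{1-b},\qquad \beta=\gamma+f .$$
Our parameters will satisfy $\beta<1$. Define $x$ as follows. Machine $U_i$ receives the fractions $1/n$ of $A$, $\beta$ of $B_i$ and $1-\gamma$ of $D_i$. The remainders of $B_i$ and $D_i$, and the fillers, are spread evenly over $V_i$.

**Lemma 2.2** *The assignment $x$ is $T$-feasible. With $Q_0=1+n\beta b^2+n(1-\beta)\omega s$, we have*
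$$Q(x)=Q_0+\frac{2W}{\kappa},\qquad G(x)=\frac n2\Big(\frac1n+\beta b\Big)^2+\frac{n(1-\beta)^2\omega s}{2k}+W. \tag{1}$$
*Every light schedule costs at least $1+b+b^2+W$. Every unbiased rounding of $x$ into light schedules has expected cost at least $Q_0+b+W$.*

**Proof:** The load of $U_i$ is $f+1/n+b(\gamma+f)+1-\gamma=1$. The unpinned jobs have total mass $k-f$ in $V_i$, so each machine there has load $1-s+sf/k+s(k-f)/k=1$. On $U_i$, both $A$ and $B_i$ have $\sigma=1$, and on $R$ all jobs have $\sigma=2W$. This gives (1).

Machine $R$ always costs at least $W$. By Lemma 2.1, some $U_i$ processes both $A$ and $B_i$. Their own processing times contribute $1+b^2$. In either order, the delay that one causes the other contributes $b$. For an unbiased rounding, the jobs' own processing times outside $R$ contribute exactly $Q_0$ in expectation, and the delay $b$ is added to this. □

## 3 Weighted Completion Time under a Load Guarantee

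Three choices of the parameters give our main lower bounds.

**Theorem 3.1** *For every $\eta>0$ and each statement below, there is an instance with a $T$-feasible $x$ for which the statement holds.*

1. *The weights are ordinary, and every schedule within one job of $T$ costs at least $(73/42-\eta)\,z(x)$.*
2. *The weights are ordinary, and every unbiased rounding of $x$ that is always within one job of $T$ has expected cost at least $(11/6-\eta)\,z(x)$.*
3. *The weights are ordinary, and every unbiased rounding of $x$ that always has makespan at most $2T$ has expected cost at least $(199/128-\eta)\,z(x)$.*

*With machine-dependent weights, the bounds in 1 and 2 hold with "makespan at most $2T$" in place of "within one job of $T$".*

**Proof:** **Statements 1 and 2.** Fix $b$ and let $q=1+b^2/(1-b)$. Take
$$k=1,\quad \kappa=n,\quad f=s=1/n^2,\quad \omega=b,\quad W=q/2,$$
and let $n\to\infty$. Then $n\beta\to1/(1-b)$ and $n\omega s\to0$. By (1), both $Q_0$ and $Q(x)$ tend to $q$, and $G(x)\to q/2$. Hence $z(x)\to q$. The two bounds of Lemma 2.2, divided by $z(x)$, tend to
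$$\frac12+\frac{1+b+b^2}{q}\qquad\text{and}\qquad\frac32+\frac bq .$$
For $b=1/3$ we have $q=7/6$, and the first is $73/42$. For $b=1/2$ we have $q=3/2$, and the second is $11/6$.

**Machine-dependent weights.** Take $s=1$ and $\omega=0$, and keep the other parameters. The limits are unchanged, and now every schedule of makespan at most $2T$ is light.

**Statement 3.** Take $n=6$, $s=1$, $\omega=b=1/3$ and $W=55/48$. Let $f\to0$ and $k=\kappa\to\infty$. Then $\beta\to1/4$, so
$$Q_0,\ Q(x)\to1+\tfrac16+\tfrac32=\tfrac83,\qquad G(x)\to\tfrac3{16}+\tfrac{55}{48}=\tfrac43 .$$
Thus $z(x)\to8/3$, while $Q_0+b+W\to199/48$. The ratio tends to $199/128$. □

By statement 1, no algorithm can combine the load guarantee of SchedRound with cost $3/2$ times the relaxation. This holds however the relaxation is solved and however the rounding is derandomized.

## 4 The Exact Ratio of SchedRound

SchedRound preserves loads exactly in Phase 1, and this can force two jobs to be perfectly correlated. We first give the instance, and then show that suitable directions prevent anything worse.

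**Lemma 4.1** *For each $n>576$ there is an instance with ordinary weights and $T=2$ such that:*

*(a) the relaxation has a unique optimum $x^*$, and $z(x^*)\le2+4/n$;*

*(b) some schedule has makespan $T$ and cost $157/72+2/n$;*

*(c) every run of SchedRound from $x^*$ has cost at least $4$.*

**Proof:** Put $s=1/n^2$, $a=25/72$ and $F=5/6$, so that $F^2=2a$. There are single machines $U_i$ and $V_i$ for $i\le n$, and a machine $R$.

- Job $A$ has weight $1$. It takes time $1$ on every $U_i$ and time $a$ on $R$.
- Job $B_i$ has weight $1$. It takes time $1$ on $U_i$ and time $s$ on $V_i$.
- Job $D_i$ has weight $0$. It takes time $2$ on $U_i$ and time $s$ on $V_i$.
- Each $V_i$ has a pinned weightless job of length $2-s$.
- Machine $R$ has $n$ pinned jobs, each of length $F/n$ and weight $F/(an)$.

Let $\alpha_i$ and $\beta_i$ be the fractions of $A$ and $B_i$ on $U_i$. Let $\gamma_i$ be the fraction of $D_i$ on $V_i$, and $y$ the fraction of $A$ on $R$. The load of $R$ is always below $2$. The other load constraints are
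$$\gamma_i\le\beta_i,\qquad \alpha_i+\beta_i\le2\gamma_i. \tag{2}$$
The function $H=Q/2+G$ equals
$$\sum_i\frac{(\alpha_i+\beta_i)+(\alpha_i+\beta_i)^2+s(1-\beta_i)+s(1-\beta_i)^2}{2}+\frac{ay}2+\frac{(F+ay)^2}{2a}+\frac1n. \tag{3}$$

(a) By (2), $\beta_i\ge\alpha_i$. Equality is feasible, and it forces $\gamma_i=\alpha_i$. Since $\partial H/\partial\beta_i\ge(1-3s)/2>0$, every minimizer of $H$ has $\alpha_i=\beta_i=\gamma_i$.

After this substitution, $H$ is strictly convex on the simplex $y+\sum_i\alpha_i=1$. Let $x^*$ be the point with $y=0$ and all $\alpha_i=1/n$. There the derivatives in the $\alpha_i$ are equal and at most $1+4/n$. The derivative in $y$ is $a/2+F=145/144$, which is larger. So $x^*$ is the unique minimizer of $H$.

We have $Q(x^*)\le2+3/n$ and $1+2/n\le G(x^*)\le1+5/(2n)$. Hence $z(x^*)=H(x^*)\le2+4/n$. As $z\ge H$ everywhere, $x^*$ is also the unique minimizer of $z$.

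(b) Take $y=1$ and $\alpha_i=\beta_i=\gamma_i=0$. By (3), the cost is $1+F+a+2/n=157/72+2/n$.

(c) We claim that $y=0$ and $\alpha_i=\beta_i=\gamma_i$ throughout the run. Suppose this holds at a point that is not yet integral, and let $g$ be the number of fractional $\alpha_i$. They sum to $1$, so $g\ge2$. There are $5g$ fractional coordinates, $2g+1$ job equations and $2g$ machine equations, so Phase 1 continues.

The equation of $V_i$ gives $\Delta\gamma_i=\Delta\beta_i$, and that of $U_i$ gives $\Delta\alpha_i+\Delta\beta_i=2\Delta\gamma_i$. The three changes are therefore equal, which proves the claim. At the end, $A$ and some $B_i$ share a machine and together cost $3$. Machine $R$ costs at least $F^2/(2a)=1$. □

**Remark.** Lemma 3.1 of [6] asserts that the sum of the pairwise delay terms on a machine never increases in expectation. On $U_i$ this sum is $\alpha_i\beta_i$, whose expectation rises from $1/n^2$ to $1/n$. The proof in [6] discards jobs whose weights are zero or have been perturbed to zero. Its equation (12) then treats the load of the remaining jobs as constant. However, the load that the algorithm keeps constant includes the discarded jobs.

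The proofs of guarantees 2–4 in Theorem 5.1 of [6] also use this lemma. The results of [6] on $L_p$ norms alone do not.

For the upper bound, choose each Phase 1 direction to have inclusion-minimal support. Gaussian elimination finds such a direction.

**Lemma 4.2** *A Phase 1 direction of minimal support has at most two positive and at most two negative entries on each machine.*

**Proof:** Suppose the support has $e$ coordinates and meets $\rho$ equations. By minimality, its columns have rank $e-1$, so $\rho\ge e-1$. Let the *degree* of one of these equations be the number of support coordinates in it. Every degree is at least two, and each coordinate lies in at most two equations. Therefore
$$\sum(\text{degree}-2)\le2e-2\rho\le2. \tag{4}$$

A machine with no equation has at most one nonzero entry. A machine whose equation meets the support has entries of both signs, and by (4) it has at most four. So only a machine $i$ of degree four needs attention.

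In that case (4) is tight. Every support coordinate lies in two equations, and every other equation has degree two. Viewed as edges between jobs and machines, the four entries at $i$ therefore lie on two cycles that meet only at $i$. Signs alternate at each vertex of degree two, because the coefficients are positive. Each cycle has even length, so its two edges at $i$ have opposite signs. □

**Theorem 4.3** *With minimal-support directions, SchedRound turns any $T$-feasible $x$ into a schedule of makespan at most $2T$ and expected cost at most $2z(x)$. This holds for machine-dependent weights too, and it can be derandomized.*

*Conversely, fix any rule for choosing directions, and start from the optimum of the relaxation. Even for ordinary weights, the worst-case ratio is at least $2$ against the relaxation. It is at least $288/157>1.83$ against the cheapest schedule of makespan at most $T$.*

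**Proof:** The lower bounds follow from Lemma 4.1 as $n\to\infty$. For the upper bound, let
$$\Psi(x)=Q(x)/2+G(x)+\sum_{i,j}w_{i,j}p_{i,j}\,x_{i,j}(1-x_{i,j}).$$
On schedules, $\Psi$ equals the cost. Also $\Psi(x)\le(Q(x)/2+G(x))+Q(x)\le2z(x)$. The second derivative of $\Psi$ along $r$ is
$$\sum_i\int_0^\infty\bigg[\Big(\sum_{j:\,\sigma_{i,j}>\theta}p_{i,j}r_{i,j}\Big)^2-2\sum_{j:\,\sigma_{i,j}>\theta}(p_{i,j}r_{i,j})^2\bigg]d\theta .$$
The first inner sum has at most two terms of each sign. This follows from Lemma 4.2 in Phase 1 and is immediate in Phase 2. Its absolute value is thus at most that of a sum of at most two of its terms, so the bracket is non-positive by Cauchy–Schwarz.

Hence $\Psi$ is concave along every move, and its expectation never increases. Moving always to the endpoint with smaller $\Psi$ gives the deterministic version. □

## 5 Makespan and Several Side Constraints

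Let $x$ be $T$-feasible and let $0<\epsilon\le1$. We are given an arbitrary cost vector $c^{(0)}$, and vectors $c^{(1)},\dots,c^{(\ell)}$ with entries in $[-1,1]$. The *error* of a schedule $X$ is $\max_{k\ge1}|c^{(k)}\cdot(X-x)|$.

Our upper bound combines Bansal's idea of iterated rounding with slack [2] with partial coloring [14, 10], in the multiplicative-weights form of Levy, Ramadas & Rothvoss [8]. The lower bound combines Hadamard matrices [14] with long alternating cycles, a known obstacle to concentration for matchings [4]. Bansal also shows that his dependence on the slack is optimal in his general framework. The bound below applies to every schedule of the required makespan.

We move a point $y$ from $x$, never changing an integral coordinate. Before each move, we permanently *release* every machine $i$ with
$$\sum_{j:\ 0<y_{i,j}<1}(1-y_{i,j})\le1+\epsilon .$$
A direction is *legal* if it is supported on the fractional coordinates, preserves each job's total assignment, and preserves the load of each unreleased machine.

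**Lemma 5.1** *If $y$ has $v$ fractional coordinates, the legal directions form a space of dimension at least $\epsilon v/4$. Any schedule reached by legal moves has makespan at most $(2+\epsilon)T$.*

**Proof:** Let $n'\le v/2$ be the number of floating jobs. The sum of $1-y_{i,j}$ over all fractional coordinates is $v-n'$. So at most $(v-n')/(1+\epsilon)$ machines are unreleased, and the dimension is at least $(v-n')\epsilon/(1+\epsilon)\ge\epsilon v/4$. A machine has load at most $T$ when it is released, and it can gain at most $(1+\epsilon)T$ afterwards. □

The next lemma is proved in the Appendix.

**Lemma 5.2** *Suppose $y$ has $u$ fractional coordinates, where $72/\epsilon\le u\le4\ell/\epsilon$. Legal moves can reduce their number to at most $u/2$, leave $c^{(0)}\cdot y$ unchanged, and change each other $c^{(k)}\cdot y$ by at most $7\sqrt{u/\epsilon}\,\ln\frac{432\ell}{\epsilon u}$.*

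**Theorem 5.3** *(a) For every $T$-feasible $x$, every $\ell\ge1$ and every $0<\epsilon\le1$, there is a schedule $X$ with makespan at most $(2+\epsilon)T$, with $c^{(0)}\cdot X\le c^{(0)}\cdot x$, and with error $O(\sqrt\ell/\epsilon)$.*

*(b) For every $\ell\ge2$ and $0<\epsilon\le1/16$, there is an input on which every schedule of makespan at most $(2+\epsilon)T$ has error at least $\sqrt\ell/(32\epsilon)$.*

**Proof:** (a) While $v>4\ell/\epsilon$, Lemma 5.1 gives a nonzero legal direction orthogonal to $c^{(1)},\dots,c^{(\ell)}$. Choose its sign so that $c^{(0)}\cdot y$ does not increase, and move until a coordinate becomes integral. This causes no error.

Next apply Lemma 5.2 while $v\ge72/\epsilon$. For each $t\ge0$, at most one application has $\epsilon u/(4\ell)\in(2^{-t-1},2^{-t}]$. The total error of these applications is therefore
$$O\Big(\frac{\sqrt\ell}{\epsilon}\sum_{t\ge0}2^{-t/2}(t+1)\Big)=O(\sqrt\ell/\epsilon).$$
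Finish with any nonzero legal directions, signed so that $c^{(0)}\cdot y$ does not increase. Fewer than $72/\epsilon$ coordinates change in this stage, so it adds less than $72/\epsilon$ to the error.

(b) Let $T=1$ and $L=\lfloor1/(8\epsilon)\rfloor\ge2$. Let $q$ be the largest power of two not exceeding $\ell$. Take $q$ rings, each with $L$ machines and $L$ jobs indexed modulo $L$, and take $q/2$ spare machines. Every machine has a pinned job of length $2\epsilon$. Job $t$ of a ring takes time $1$ on machines $t$ and $t+1$ of that ring, and on every spare machine.

Let $x$ put $1/2-\epsilon$ of each such job on each of its two ring machines, and spread the remaining $2\epsilon$ evenly over the spares. Ring machines have load $1$, and spares have load $2\epsilon+4\epsilon L<1$.

For ring $g$, let $\Delta_g$ be the total mass of jobs $t$ on machines $t$, minus the total mass of jobs $t$ on machines $t+1$. Let $(h_{k,g})$ be a $q\times q$ Hadamard matrix. For $k\le q$, let $c^{(k)}$ be the linear form $\sum_gh_{k,g}\Delta_g$, and let the remaining vectors be zero. All coefficients lie in $\{0,\pm1\}$, and $c^{(k)}\cdot x=0$.

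A schedule $X$ of makespan at most $2+\epsilon$ has at most one unit job on each machine. So at least $q/2$ rings use no spare machine. Each of these uses one of the two perfect matchings of its cycle, and so has $\Delta_g=\pm L$. By orthogonality,
$$\sum_{k\le q}(c^{(k)}\cdot X)^2=q\sum_g\Delta_g^2\ge q^2L^2/2 .$$
Hence the error is at least $L\sqrt{q/2}\ge\sqrt\ell/(32\epsilon)$. □

Letting $\epsilon\to0$ in (b) shows that at makespan $2T$ the error is unbounded, even for $\ell=2$.

## 6 The Rate of Convergence to Fairness

A scheduler is given $m$ machines and announces a horizon $N\ge1$. In each of $N$ rounds, an adversary who has seen the earlier schedules presents an instance, and the scheduler returns a schedule. The scheduler may use randomness and the whole history. Let $L_{i,k}$ be the load of machine $i$ in round $k$, and let $OPT_k$ be the optimal makespan of that round. The outcome is *$\epsilon$-fair* if
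$$\frac1N\sum_{k\le N}\frac{L_{i,k}}{OPT_k}\le1+\epsilon\qquad\text{for all }i .$$

A scheduler that solves each instance optimally is always fair, so a lower bound must be computational. We use the following theorem of Petrank [11]. Consider 3-dimensional matching on three sets of size $n$, with every element in at least one and at most three triples. For some constant $\delta>0$, it is NP-hard to distinguish *yes*-instances, which have a perfect matching, from *no*-instances, whose matchings all have size at most $(1-\delta)n$.

The next lemma applies the reduction of [7] to such instances.

**Lemma 6.1** *From such an instance with $\mu$ triples, one can build in polynomial time a scheduling instance on $\mu$ machines with the following properties. In every schedule, the loads are integers in $[0,6]$ with average $2$. For a yes-instance, the optimal makespan is $2$. For a no-instance, every schedule has at least $\delta\mu/3$ loads different from $2$.*

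**Proof:** The machines are the triples. Each element of the second and third sets is a job of length $1$ on the triples containing it. An element of the first set that lies in $t$ triples gives $t-1$ jobs of length $2$ on those triples. The total length is $2n+2(\mu-n)=2\mu$, and no load can exceed $6$. A perfect matching gives load $2$ everywhere.

Suppose all triples containing some element of the first set have load $2$. Then exactly one of them has no long job, and it holds both of its unit jobs. The triples obtained in this way form a matching. In a no-instance, therefore, at least $\delta n\ge\delta\mu/3$ elements of the first set each lie in a triple whose load is not $2$, and these triples are distinct. □

Our adversary presents this instance to machines with equal accumulated loads. Grouping participants with equal histories is an idea from the lower bounds for the carpool problem [1].

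**Theorem 6.2** *There is an absolute constant $c>0$ such that the following holds for every fixed rational $\epsilon\in(0,c]$. Suppose a randomized polynomial-time scheduler, for all large $m$, announces $N\le c(\ln m)/\epsilon^2$ and is $\epsilon$-fair with probability at least $1/2$ against every adaptive adversary. Then $NP=RP$.*

**Proof:** Let $c=\delta/400$ and $\lambda=100\epsilon/\delta\le1/4$. Given a matching instance with $\mu$ triples, run the scheduler on a sufficiently large number $m\ge(4\mu/\lambda)^2$ of machines, polynomial in $\mu$. Let $S_i$ be the sum of $L_{i,k}-2$ over the rounds so far. Put $h=2\epsilon N$, and note that $\lambda h\le\frac12\ln m$.

While all $S_i\le h$, the adversary divides the machines with each common value of $S_i$ into blocks of size $\mu$, leaving fewer than $\mu$ over for each value. Each block gets a copy of the instance of Lemma 6.1. Each leftover machine gets one pinned job of length $2$. Once some $S_i$ exceeds $h$, every machine gets one such pinned job in each remaining round. We accept if all $S_i\le h$ at the end.

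For a yes-instance, every $OPT_k$ equals $2$. Acceptance is then the same as $\epsilon$-fairness, and it has probability at least $1/2$.

Now suppose that some run accepts a no-instance, so that all $S_i\le h$ throughout. Let $\Gamma=\sum_ie^{\lambda S_i}$. Since $\sum_iS_i=0$, we always have $\Gamma\ge m$. The $S_i$ are integers, so in each round the leftover machines contribute at most
$$\frac{\mu e^{\lambda h}}{1-e^{-\lambda}}\le\frac{2\mu\sqrt m}{\lambda}\le\frac m2\le\frac\Gamma2 .$$

We have $e^\xi\ge1+\xi+\xi^2/3$ for $|\xi|\le1$. By Lemma 6.1, the contribution of each block is therefore multiplied by at least $1+\delta\lambda^2/9$ in the round. So $\Gamma$ is multiplied by at least $1+\delta\lambda^2/18\ge e^{\delta\lambda^2/36}$. After $N$ rounds,
$$me^{N\delta\lambda^2/36}\le\Gamma\le me^{2\epsilon N\lambda}.$$
This gives $\lambda\le72\epsilon/\delta$, a contradiction. Thus no-instances are never accepted, and $NP=RP$. □

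## 7 Conclusions

Keeping every load within one job of its target can force jobs to be positively correlated, and this raises the integrality gap for weighted completion time. The main open question is whether a $(3/2,2)$-approximation exists at all. By Theorem 3.1, such an algorithm must either use a stronger lower bound than $z$, or give up both unbiasedness and the one-job guarantee. For machine-dependent weights, only the first option remains.

We have also not determined the exact constants in Theorem 3.1. For schedules within one job of $T$, the gap lies in $[73/42,\,2]$, and the best factor for unbiased roundings lies in $[11/6,\,2]$.

## Appendix

### A The Partial-Coloring Step

**Proof of Lemma 5.2:** Let $h=\lfloor\epsilon u/24\rfloor$, so that $3\le h\le\ell/6$ and $h\ge\epsilon u/48$. Let $\lambda=\sqrt h/u$. Below, $c$ ranges over the $2\ell$ vectors $\pm c^{(k)}$ with $k\ge1$, and all vectors are restricted to the $u$ coordinates that are fractional at the start. Give each $c$ a weight $\pi_c$, initially $1$, and let $\Pi=\sum_c\pi_c$.

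While more than $u/2$ coordinates are fractional, the legal directions have dimension at least $\epsilon u/8\ge3h$. Consider those that are orthogonal to all of the following:

- the cost vector $c^{(0)}$;
- the vector $y-\frac12\mathbf 1$;
- the vector $\sum_c\pi_c\,c$;
- the $h$ vectors $c$ of largest weight.

They form a space of dimension at least $2h-3\ge h$. Each $c$ has $\|c\|_2^2\le u$. Averaging over an orthonormal basis of this space gives a unit vector $d$ in it with
$$\sum_c\pi_c(c\cdot d)^2\le\frac uh\,\Pi .$$
Move to $y+\tau d$, where $\tau$ is the largest value in $(0,1]$ that keeps all coordinates in $[0,1]$. Multiply each $\pi_c$ by $1+\xi_c+\xi_c^2$, where $\xi_c=\lambda\tau\,c\cdot d$. Note that $|\xi_c|\le\sqrt{h/u}\le1$.

Each move increases $\|y-\frac12\mathbf 1\|_2^2$ by $\tau^2$, so $\sum\tau^2\le u/4$. Each move either has $\tau=1$ or makes a coordinate integral, so the process ends after $O(u)$ moves.

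The linear terms in the update of $\Pi$ cancel. So each move multiplies $\Pi$ by at most $1+\lambda^2\tau^2u/h=1+\tau^2/u$, and $\Pi\le2\ell e^{1/4}\le3\ell$ throughout.

A weight changes only when it is not among the $h$ largest. It is then at most $3\ell/h$, and it at most triples. So every weight stays at most $9\ell/h$.

Finally, $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$. Hence the total change $\Delta y$ satisfies $e^{\lambda\,c\cdot\Delta y}\le9\ell/h$ for every $c$. Using both signs,
$$|c^{(k)}\cdot\Delta y|\le\frac{u}{\sqrt h}\ln\frac{9\ell}{h}\le7\sqrt{u/\epsilon}\,\ln\frac{432\ell}{\epsilon u}.\qquad\square$$
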